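# When can quenched heterogeneity replace white noise in a population of quadratic integrate-and-fire neurons?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare independent Lévy white noise with quenched heterogeneity of input currents in infinite populations of quadratic integrate-and-fire neurons. The noise is assumed to have a finite logarithmic moment, and the currents a finite moment of order 1/2. Suppose that the excitatory jumps of the noise, if any, have a completely monotone density, as for Gaussian noise, all stable noises and inhibitory shot noise. Then exactly one distribution of currents reproduces the stationary firing rate and mean voltage at every bias, and it is given explicitly by a Brownian excursion. For time-dependent inputs we prove a contrasting result, with no condition on the shape of the jumps. The firing rate and the linear response, known as functions of the bias, determine both the noise and the heterogeneity, up to the transfer of a shifted Cauchy component from one to the other.

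*Keywords:* Noisy neural networks; Quenched heterogeneity; Quadratic integrate-and-fire neurons; Lévy noise; Linear response; Inverse problems

## 1. Introduction

Neurons in a population differ from one another, and each of them fluctuates in time. Macroscopic models often let one kind of disorder stand in for the other. This is especially tempting for quadratic integrate-and-fire (QIF) neurons, because noiseless heterogeneous QIF populations admit exact mean-field reductions [1,2]. Populations with Gaussian or general stable noise are usually treated by approximate closures [3,4].

In one case the substitution is exact. Cauchy white noise acts on the population in the same way as a Cauchy distribution of constant currents [5,6]. A related fact has long been known for disordered solids [7]. For Gaussian noise, a close numerical resemblance to Cauchy heterogeneity was reported in [2]. Pyragas and Pyragas [8] asked whether such similarity holds for arbitrary statistics. They combined Cauchy noise with two families of non-Cauchy heterogeneities, and their bifurcation diagrams show that the two kinds of disorder can act in opposite directions.

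Those results compare selected distributions, as does the study of non-Cauchy heterogeneity in [9]. They leave open whether a given noise is equivalent to *some* heterogeneity, and whether macroscopic observations can separate the two when both are unknown.

In this paper we treat both questions for Lévy white noise, under two weak moment conditions.

* **Stationary states.** Every noise whose excitatory jumps have a completely monotone density has an exactly equivalent heterogeneity (Theorem 1). For Gaussian noise it is a scale mixture of skewed stable laws of index 3/2. For symmetric $\alpha$-stable noise the index is $(1+\alpha)/2$.
* **Linear response.** Two populations have the same firing rate and linear response at all biases if and only if they differ by moving a shifted Cauchy component between noise and heterogeneity (Theorem 2).

Several ingredients are classical. The stationary equation for the characteristic function of the voltage comes from the theory of random Schrödinger operators [10–12], and its use for QIF neurons is illustrated in [3,4]. Links between that theory and Brownian functionals are reviewed in [13]. One step of the proof of Theorem 2 is Bennewitz's argument [14] for Simon's local Borg–Marchenko theorem [15]; see [16] for complex potentials. The new points are the positivity of the equivalent distribution and the separation of an unknown noise from an unknown heterogeneity. The closest identifiability result known to us recovers the two parameters of a Gaussian input to a single neuron [17].

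Section 2 defines the model and the observables. Section 3 expresses the observables through a linear problem on a half-line. Stationary states are treated in Sec. 4 and linear response in Sec. 5. Section 6 gives the conclusions.

## 2. Model and problem formulation

We measure time in units of the membrane time constant and consider neurons obeying

$$dV_i=(V_i^2+\eta_i+I)\,dt+dL_i(t).\tag{1}$$

A spike occurs when $V_i$ reaches $+\infty$, after which $V_i$ restarts from $-\infty$. The bias $I$ is common to all neurons. The currents $\eta_i$ have a probability distribution $g$. The $L_i$ are independent copies of a Lévy process $L$, with $\mathbb E e^{ikL(t)}=e^{-t\psi(k)}$ and

$$\psi(k)=-ib_0k+Dk^2+\int\left(1-e^{ika}+ika\mathbf 1_{|a|\le1}\right)\nu(da).\tag{2}$$

Positive jumps are excitatory and negative jumps are inhibitory. Cauchy noise of intensity $\Gamma$ has $\psi=\Gamma|k|$. We call the pair $(L,g)$ a *population* and always assume

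$$\int_{|a|>1}\log|a|\,\nu(da)<\infty,\qquad\int|\eta|^{1/2}g(d\eta)<\infty.\tag{3}$$

Consider one neuron with total constant current $x$. Its trajectory is $V=w/u$, where $du=-w\,dt$ and $dw=u(x\,dt+dL)$. The spike times $T_n$ are the zeros of $u$. The flow on the circle $\mathbb R\cup\{\infty\}$ is continuous in the initial point and in the noise path, and it preserves cyclic order. Spike trains from different initial voltages therefore interlace. The long-time firing rate $r(x)$ is independent of the initial state and nondecreasing in $x$.

By the stationary law $P_x$ we mean the limit of the stationary laws obtained by adding Cauchy noise of vanishing intensity. Lemma 2 shows that it exists for almost every $x$. This convention matters only when the stationary law is not unique; for a noiseless excitable neuron it selects the stable rest state. The mean voltage is the principal value

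$$v(x)=\lim_{\varepsilon\to0}\int\frac{V}{1+\varepsilon^2V^2}\,P_x(dV).$$

The population rate $R(I)$ and mean voltage $\bar V(I)$ are the averages of $r(I+\eta)$ and $v(I+\eta)$ over $g$.

To define the linear response, apply a current pulse $\varepsilon\delta(t)$ in the stationary state. For $\lambda>0$ put

$$U(V)=\mathbb E_V\sum_ne^{-\lambda T_n},\qquad\chi_\varepsilon(x,\lambda)=\int\frac{U(V+\varepsilon)-U(V)}{\varepsilon}\,P_x(dV).$$

The *susceptibility* $\chi(I,\lambda)$ is the limit of $\int\chi_\varepsilon(I+\eta,\lambda)g(d\eta)$ as $\varepsilon\downarrow0$. It is the Laplace transform of the impulse response of the population rate. To allow singular cases, we take this limit vaguely, as a measure in $I$.

These are the quantities that enter the analysis of a globally coupled network. In the model of [8], $I$ is replaced by $I-JS$, where $\tau_s\dot S=-S+R$. Stationary states solve $S=R(I-JS)$, and formal linearization gives the characteristic equation $1+\tau_s\lambda+J\chi(I-JS,\lambda)=0$. Our problem is to find what $R$, $\bar V$ and $\chi$ reveal about $(L,g)$.

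## 3. Half-line reduction for Lévy noise and arbitrary heterogeneity

For $k>0$ and $\lambda\ge0$ define

$$q(k)=\frac{i\psi(k)}k,\qquad H_\lambda=-\frac{d^2}{dk^2}+q(k)+\frac{i\lambda}k.$$

By (2) and (3), $\operatorname{Im}q\ge0$, $q\in L^1(0,1)$, $kq$ is bounded on $(0,1]$, and $|q(k)|\le Ck$ for $k\ge1$. Adding Cauchy noise adds the constant $i\Gamma$ to $q$. This extends the complex shift of the current used in [8].

Below, $\|\cdot\|$ is the norm of $L^2(0,\infty)$, square roots are principal, and $x_\pm=\max(\pm x,0)$.

**Lemma 1.** *Let $\operatorname{Im}z>0$ and $\lambda\ge0$.*

*(a) For $h\in L^2$, the problem $(H_\lambda+z)f=h$, $f(0)=0$ has a solution with $\|f\|\le\|h\|/\operatorname{Im}z$. It is the only solution for which $\int_0^K|f|^2$ grows at most polynomially.*

*(b) The problem $(H_\lambda+z)F=0$, $F(0)=1$ has a unique solution $F_\lambda(\cdot\,;z)\in L^2$, and it is holomorphic in $z$. With $f$ as in (a),*

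$$f'(0)=\int_0^\infty F_\lambda h\,dk,\qquad\operatorname{Im}z\int_k^\infty|F_\lambda|^2\le|F_\lambda(k)F_\lambda'(k)|.\tag{4}$$

*Proof.* Volterra iteration at $k=0$ gives two homogeneous solutions. One has value 0 and slope 1. The other has value 1 and derivative $O(\log(1/k))$. Multiplying the equation for $f$ by $\bar f$ and taking imaginary parts gives

$$\operatorname{Im}z\int_0^K|f|^2\le|f(K)f'(K)|+\int_0^K|hf|.\tag{5}$$

Thus the Dirichlet problems on $[0,K]$ are uniquely solvable, with the stated bound. A weak limit as $K\to\infty$ proves existence.

For uniqueness let $h=0$ and $N(K)=\int_0^K|f|^2$. Testing the equation with a cutoff times $\bar f$ gives $\int_{K+1}^{K+2}|f'|^2\le CK[N(K+3)-N(K)]$ for $K\ge1$. Integrating (5) over $[K+1,K+2]$ then yields

$$N(K)\le C\sqrt K\,[N(K+3)-N(K)].$$

So $N$ either vanishes or grows faster than every power.

For (b), cut off the local solution with value 1 and correct it using (a). The same construction shows that $F_\lambda$ is the weak limit of the solutions $Y_K$ with $Y_K(0)=1$ and $Y_K(K)=0$. The convergence also holds locally in $C^1(0,\infty)$. The $Y_K$ are holomorphic in $z$, and their $L^2$ norms are bounded locally uniformly in $z$. Green's formula gives (4) on $[0,K]$, and we pass to the limit. ∎

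Let $\theta,\varphi$ solve $(H_0+z)f=0$ with initial data $(1,0)$ and $(0,1)$. They are entire in $z$, with Taylor coefficients $O(C^n/(2n)!)$ for each fixed $k$. Define

$$W(z)=-F_0'(0;z),\qquad X(z,\lambda)=\int_0^\infty F_0F_\lambda\,dk,$$

so that $F_0=\theta-W\varphi$. Without noise, $F_0=e^{-k\sqrt z}$. Applying (4) to $f=ke^{-k\sqrt z}$ then gives

$$W=\sqrt z,\qquad X=\frac1{2\sqrt z+i\lambda}.\tag{6}$$

**Lemma 2.** *(a) A neuron with current $\operatorname{Re}z$, driven by $L$ and by independent Cauchy noise of intensity $\operatorname{Im}z>0$, has a unique stationary law. Its characteristic function for $k\ge0$ is $F_0(k;z)$, and $\pi r-iv=W(z)$.*

*(b) We have $|F_\lambda|\le1$ and*

$$|W|\le C(1+|z|)^{1/2},\qquad\|F_\lambda\|^2+|X|\le C_\lambda(1+|z|)^{1/2}\left(1+\frac1{\operatorname{Im}z}\right).\tag{7}$$

*(c) The law $P_x$ exists whenever $W(x+i0)$ does, hence for almost every $x$. In that case $\pi r(x)-iv(x)=W(x+i0)$. The susceptibility exists. The Poisson integrals of $\pi R$ and $\pi\chi(\cdot,\lambda)$ are the real parts of*

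$$\int W(z+\eta)\,g(d\eta)\quad\text{and}\quad\int X(z+\eta,\lambda)\,g(d\eta).\tag{8}$$

*Proof.* (a) Stationary laws exist by compactness. They do not charge $\infty$, where the neuron spends zero time. Apply Itô's formula to the test functions $\int\zeta(k)e^{ikV}dk$ with $\zeta\in C_c^\infty(0,\infty)$. It shows that $F(k,t)=\mathbb Ee^{ikV(t)}$ satisfies

$$\partial_tF=ik(H_0+z)F\qquad(k>0)\tag{9}$$

in distributions. A stationary $F$ is bounded and equals 1 at $k=0$, so it is $F_0$ by Lemma 1.

Let $N_t$ count the spikes. The lifted phase $\arctan(\varepsilon V)+\pi N_t$ passes smoothly through spikes. Its expected drift is a bounded continuous function of $V$, equal to

$$\frac{\varepsilon V^2}{1+\varepsilon^2V^2}+o(1)=\frac1\varepsilon\int_0^\infty e^{-y}(1-\cos\varepsilon yV)\,dy+o(1),\tag{10}$$

where $o(1)$ is uniform in $V$ as $\varepsilon\to0$. Averaging in the stationary state gives $\pi r=-\operatorname{Re}F_0'(0)$. The corresponding sine integral gives $v=\operatorname{Im}F_0'(0)$.

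(b) The case $\lambda=0$ of $|F_\lambda|\le1$ follows from (a). For $\lambda>0$, start the neuron of (a) at $V_1$ or at $V_2>V_1$. Let $f$ be the Laplace transform in time of the second characteristic function minus the first. It is bounded, $f(0)=0$, and (9) gives

$$(H_\lambda+z)f=-\int_{V_1}^{V_2}e^{ikV}dV.$$

The right-hand side is in $L^2$. Equations (10) and (4) imply

$$\pi[U(V_2)-U(V_1)]=-\operatorname{Re}f'(0)=\operatorname{Re}\int_0^\infty F_\lambda(k)\int_{V_1}^{V_2}e^{ikV}\,dV\,dk.\tag{11}$$

So $F_\lambda$ is the Fourier transform of $U'$. By interlacing, $U$ is nondecreasing with total increase at most 1. Hence $|F_\lambda|\le1$.

Put $k_0=(1+|z|)^{-1/2}$. Integrating the differential equation over $[0,k_0]$ or $[k_0,2k_0]$ gives $|W|\le C/k_0$ and $|F_\lambda'(k_0)|\le C_\lambda/k_0$. Now (4) yields (7).

(c) Since $\operatorname{Re}W\ge0$, the limit $W(x+i0)$ exists almost everywhere. Where it exists, the characteristic functions $\theta-W\varphi$ converge to a continuous function. The laws therefore converge. Their limit is stationary by continuity of the flow, and (10) applies to it. By (7), $W$ is the Poisson integral of its boundary values.

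Averaging (11) over the stationary law gives

$$\pi\chi_\varepsilon(z,\lambda)=\operatorname{Re}\int_0^\infty F_0F_\lambda\,\frac{e^{ik\varepsilon}-1}{ik\varepsilon}\,dk.$$

Thus $\chi_\varepsilon$ is harmonic in $z$, with values in $[0,1/\varepsilon]$. Itô's formula for $\arctan V+\pi N_t$ and dominated convergence show that $U$ is jointly continuous in $V$ and in the Cauchy intensity, including intensity zero. So the boundary values of this harmonic function are $\chi_\varepsilon(x,\lambda)$ almost everywhere.

Average over $g$ and let $\varepsilon\to0$, using (3) and (7). The resulting nonnegative harmonic functions converge to $\pi^{-1}\operatorname{Re}\int X(z+\eta,\lambda)g(d\eta)$, so their boundary measures converge vaguely. The limit function is $o(y)$ at $z=iy$, and is therefore the Poisson integral of the limit measure. ∎

## 4. Effect of noise on stationary states: the equivalent heterogeneity

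A noiseless neuron has $\pi r-iv=\sqrt x$, where $\sqrt x=i\sqrt{|x|}$ for $x<0$. Let $\mathbf e_\tau$, $0\le\tau\le1$, be a standard Brownian excursion.

**Theorem 1.** *Assume (3), and suppose that $\nu$ has a completely monotone density, possibly zero, on $(0,\infty)$. The Gaussian part and the inhibitory jumps are otherwise arbitrary. Then there is exactly one probability distribution $g_L$ with a finite moment of order $1/2$ such that*

$$\pi r(x)-iv(x)=\int\sqrt{x+\eta}\;g_L(d\eta)\qquad\text{for all }x\in\mathbb R.\tag{12}$$

*For $s>0$ its characteristic function is*

$$\int e^{is\eta}g_L(d\eta)=\mathbb E\exp\left[-s\int_0^1\frac{\psi(k_\tau)}{k_\tau}\,d\tau\right],\qquad k_\tau=e^{-i\pi/4}\sqrt{2s}\,\mathbf e_\tau,\tag{13}$$

*where $\psi$ is continued analytically from $k>0$. Consequently, $(L,g)$ and the noiseless population $(0,g*g_L)$ have the same $R(I)$ and $\bar V(I)$ for every $I$.*

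*Proof.* **Step 1: continuation of $\psi$.** Let $\Sigma=\{-\pi/4\le\arg k\le0\}$. The inhibitory terms in (2) extend to $\Sigma$ because $|e^{ika}|\le1$ there for $a<0$.

By Bernstein's theorem, the excitatory density is $\int\beta e^{-\beta a}m(d\beta)$ for a positive measure $m$. Up to a drift, its exponent is

$$\int_{\beta\le1}\frac{-ik}{\beta-ik}\,m(d\beta)+\int_{\beta>1}\frac{k^2}{\beta(\beta-ik)}\,m(d\beta).$$

The conditions on $\nu$ give $\int_{\beta\le1}(1+|\log\beta|)\,dm<\infty$ and $\int_{\beta>1}\beta^{-2}dm<\infty$. In $\Sigma$ we have $|\beta-ik|\ge(\beta+|k|)/3$.

It follows that $\psi$ is holomorphic inside $\Sigma$, continuous up to its boundary, and $O(1+|k|^2)$. Near zero, $|q(k)|$ is bounded by an integrable function of $|k|$.

**Step 2: positivity.** For $s>0$ put $k=e^{-i\pi/4}\sqrt s$ and $t=is$, so that $ik=\sqrt t$. Define

$$\Psi(s)=\frac{s\psi(k)}k=\sqrt t\,\psi(k),\qquad\Psi(-s)=\overline{\Psi(s)}.$$

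We claim that $\Psi$ is again a Lévy exponent. Lévy exponents are closed under positive combinations and under pointwise limits that are continuous at zero. It is therefore enough to check four building blocks.

* A drift $b$ gives $\Psi=-bt$, which is a drift.
* Gaussian noise gives $\Psi=-Dt^{3/2}$, the exponent of a 3/2-stable process with only negative jumps.
* Jumps of size $-a<0$ give
$$\Psi=\sqrt t\,(1-e^{-a\sqrt t})=t\int_0^\infty e^{-ty}\,\frac{1-e^{-a^2/4y}}{\sqrt{\pi y}}\,dy.$$
The last fraction decreases to zero and is integrable, so it is the tail of a Lévy measure. Thus $\Psi$ is the exponent of minus a subordinator. Transformations of this type are familiar for Bernstein functions [18].
* Excitatory jumps with density $\beta e^{-\beta a}$ give
$$\Psi=-\frac t{\beta-\sqrt t}=2\beta\,\frac{-t}{\beta^2-t}+\frac t{\beta+\sqrt t}.$$
The first term is a compound Poisson exponent with positive exponential jumps. The second is the preceding block averaged against $\beta e^{-\beta a}da$.

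This proves the claim. The exponent in (13) equals

$$\int_0^1\frac{\Psi(2\mathbf e_\tau^2s)}{2\mathbf e_\tau^2}\,d\tau.$$

We have $|\Psi(s)|\le C\sqrt s\,(1+s)$, and $\int_0^1d\tau/\mathbf e_\tau<\infty$ almost surely. So for almost every excursion this integral is a Lévy exponent in $s$. Hence (13) defines a probability law $g_L$, which is a mixture of infinitely divisible laws.

**Step 3: rotation of the half-line.** We have $\operatorname{Im}q=\operatorname{Re}(\psi/k)\ge0$ on both boundary rays of $\Sigma$, using Step 2 for the lower ray. Since $q=O(|k|+1/|k|)$, the Phragmén–Lindelöf principle gives $\operatorname{Im}q\ge0$ throughout $\Sigma$.

Fix $z$ with $\operatorname{Im}z>0$. For $K=|K|e^{-i\vartheta}\in\Sigma$ set $W_K=\theta(K)/\varphi(K)$ and $Y_K=\theta-W_K\varphi$. Integration along $k=ye^{-i\vartheta}$ gives

$$e^{i\vartheta}W_K=\int_0^{|K|}\left[e^{2i\vartheta}|\partial_yY_K|^2+(z+q)|Y_K|^2\right]dy.$$

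The right-hand side has positive imaginary part. The same computation for $\varphi$ shows that $\varphi(K)\ne0$.

Thus $-\pi/4<\arg W_K<\pi$, and $1/(W_K+i)$ is bounded and holomorphic in $K$. By Lindelöf's theorem, if such a function has limits along both boundary rays, they are equal. Along the real ray $W_K\to W(z)$, by the proof of Lemma 1. We now compute the limit along the other ray.

**Step 4: excursion formula.** For $\vartheta=\pi/4$ the equation becomes

$$\partial_y^2Y=(-iz+Q(y))Y,\qquad Q(y)=\Psi(y^2)/y^2,\qquad\operatorname{Re}Q\ge0.$$

Let $B$ be Brownian motion with generator $\partial_y^2$, and let $T$ be its hitting time of zero. By the Feynman–Kac formula, $Y_K$ converges to

$$Y(y)=\mathbb E_y\exp\left[-\int_0^T(-iz+Q(B_u))\,du\right].$$

It follows that $W_K$ converges, and so $W(z)=-e^{i\pi/4}Y'(0)$.

We use Itô's measure $\mathbf n$ of positive excursions $\xi$, normalized by $\mathbf n(\sup\xi>y)=1/y$ [19, Ch. XII]. It has the following properties.

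* The lifetime has density $1/(2\sqrt\pi s^{3/2})$.
* Given lifetime $s$, the path is $\sqrt{2s}\,\mathbf e_{u/s}$.
* The occupation measure is $dy$.
* After hitting a level $y$, the path evolves as $B$ stopped at zero.

By the last property, $(1-Y(y))/y$ is the $\mathbf n$-integral of $1-\exp[-\int(-iz+Q(\xi_u))\,du]$ over excursions that hit $y$, with the time integral starting at that hit. The integrand is dominated by

$$2\cdot\mathbf 1_{\sup\xi>1}+\int(|z|+|Q(\xi_u)|)\,\mathbf 1_{\xi_u\le1}\,du,$$

which is $\mathbf n$-integrable. Letting $y\to0$ gives

$$W(z)=e^{i\pi/4}\int_0^\infty\left[1-\int e^{is(z+\eta)}g_L(d\eta)\right]\frac{ds}{2\sqrt\pi s^{3/2}}.$$

The same domination with $z=0$ shows that $\int_0^\infty\int(1-\cos s\eta)\,g_L(d\eta)\,s^{-3/2}ds<\infty$. Equivalently, $g_L$ has a finite moment of order 1/2.

Fubini's theorem now gives $W(z)=\int\sqrt{z+\eta}\,g_L(d\eta)$. This function is continuous up to the real axis, so Lemma 2(c) proves (12).

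Finally, the Fourier transform of $\sqrt{x_+}$ has no zeros away from the origin. Hence the real part of (12) determines the characteristic function of $g_L$. ∎

For Gaussian noise, $\psi=Dk^2$, the equivalent current is

$$\eta=\left(\sqrt2\,D\int_0^1\mathbf e_\tau\,d\tau\right)^{2/3}Z,\qquad\mathbb Ee^{tZ}=e^{t^{3/2}}\quad(t\ge0),$$

with $Z$ independent of the excursion. For $\psi=\sigma|k|^\alpha$ it is

$$\eta=\left(\sigma\int_0^1(\sqrt2\,\mathbf e_\tau)^{\alpha-1}d\tau\right)^{2/(1+\alpha)}Z_\alpha,\qquad\mathbb Ee^{isZ_\alpha}=\exp\left[-e^{-i\pi(\alpha-1)/4}s^{(1+\alpha)/2}\right]\quad(s>0).$$

At $\alpha=1$ the excursion drops out, and we recover the Cauchy equivalence.

Some condition on the excitatory jumps is necessary. Take kicks of fixed size $a>0$ at rate $p$, and a current $x<0$ with $x\ne-a^2/4$. Between kicks the neuron fires at most once.

As $p\to0$, the neuron is near one of the equilibria $\pm\sqrt{|x|}$ just before a kick, with probability tending to one. The kick takes it away from the unstable equilibrium, so before the next kick it is near rest. Therefore $r(x)/p$ tends to 1 for $x>-a^2/4$ and to 0 for $x<-a^2/4$.

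On the other hand, $\sqrt{x_+}$ and every mixture of its translates satisfy

$$r(x_3)-r(x_2)\ge(\sqrt2-1)\,[r(x_2)-r(x_1)]$$

for equally spaced $x_1<x_2<x_3$. Choosing $x_1<-a^2/4<x_2<x_3<0$ shows that no equivalent heterogeneity exists for small $p$.

## 5. Effect of noise on the linear response: separation from heterogeneity

In this section we assume only (3).

**Theorem 2.** *For two populations $(L_1,g_1)$ and $(L_2,g_2)$, the following statements are equivalent.*

*(i) Their rates $R(I)$ agree for almost every $I$, and their susceptibilities $\chi(\cdot,\lambda)$ agree for an unbounded set of $\lambda>0$.*

*(ii) After possibly exchanging the labels, there are $b\in\mathbb R$ and $\Gamma\ge0$ such that*

$$\psi_1(k)=\psi_2(k)-ibk+\Gamma|k|,\qquad g_2=g_1*\mathrm{Cauchy}(b,\Gamma).$$

*Here $\mathrm{Cauchy}(b,\Gamma)$ has center $b$ and half-width $\Gamma$, and is a point mass if $\Gamma=0$. When (ii) holds, the susceptibilities agree for all $\lambda>0$.*

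In particular, a population has the rate and susceptibility of some noiseless population if and only if its noise is Cauchy noise plus a drift.

The implication (ii)⇒(i) is the known Cauchy mechanism. With $c=b+i\Gamma$ we have $W_1(z)=W_2(z+c)$ and $X_1(z,\lambda)=X_2(z+c,\lambda)$. By (7) and Poisson's formula, averaging over $\mathrm{Cauchy}(b,\Gamma)$ produces the same shift. The functions (8) therefore coincide.

For the converse, the idea is that the large-$\lambda$ expansion of $X$ contains both $W$ and $zW$. Averaging over currents does not commute with multiplication by $z$, and this exposes $g$. Heavy tails may prevent us from averaging the expansion directly, so we first filter in the current.

**Truncated potentials.** A tilde denotes an object built from $\tilde q=q\mathbf 1_{(0,K)}$. We take $K=1$ unless stated otherwise. Let

$$\mathcal S=\{|z|\ge z_0,\ -\pi/4\le\arg z\le\pi/2\},$$

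with $z_0$ large. Since $\tilde q\in L^1$, the Volterra equations for the Jost and regular solutions show that $\tilde W$ is holomorphic on $\mathcal S$. They also give, as $z\to\infty$ in $\mathcal S$,

$$\tilde W=\sqrt z+o(1),\qquad|\tilde F_0(k)|\le Ce^{-k\operatorname{Re}\sqrt z},\qquad|\varphi(k)|\le C|z|^{-1/2}e^{k\operatorname{Re}\sqrt z}\quad(k\le K).\tag{14}$$

Apply (4) to $F_0-\tilde F_0$ and use $|F_0|\le1$. For $z\in\mathcal S$ with $\operatorname{Im}z>0$ this gives

$$W-\tilde W=\int_K^\infty qF_0\tilde F_0\,dk=O\left(e^{-K\operatorname{Re}\sqrt z}\right).\tag{15}$$

**Lemma 3.** *For $\lambda\ge\lambda_0$ there are coefficients $A_0,\dots,A_3$, depending only on $\lambda$ and $\psi$, such that $\lambda^2A_2\to2$, $\lambda^4A_3\to-8$, and*

$$X=A_0+A_1z+A_2W+A_3zW+\lambda^{-4}E_\lambda(z),\qquad|E_\lambda|\le C\lambda^{-1/2}|z|^4\tag{16}$$

*on the line $\operatorname{Im}z=1$. The same expansion holds for $\tilde X,\tilde W$ on $\mathcal S$, with the same coefficients and a holomorphic remainder $\tilde E_\lambda$. The difference $(E_\lambda-\tilde E_\lambda)(x+i)$ is bounded uniformly in $\lambda\ge\lambda_0$ and $x\ge z_0$.*

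*Proof.* For $z\in\mathcal S\cup\{0\}$ and $f(0)=0$, use the norm

$$\|f\|_*^2=\int_0^\infty\left[|f'|^2+(|z|+\lambda/k)|f|^2\right]dk.$$

Since $|\tilde q|\le C/k$, the form of $e^{-i\pi/8}(\tilde H_\lambda+z)$ is uniformly coercive for large $\lambda$.

Let $\gamma=c_0(k\sqrt{|z|}+\sqrt{\lambda k})$. Then $\gamma'^2\le2c_0^2(|z|+\lambda/k)$, so conjugation by $e^\gamma$ preserves coercivity when $c_0$ is small. The Lax–Milgram theorem therefore solves $(\tilde H_\lambda+z)f=h$ with

$$\|e^\gamma f\|_*\le C\|e^\gamma h\|_{*'},\tag{17}$$

where $\|\cdot\|_{*'}$ is the dual norm.

Write $\tilde F_\lambda=e^{-\ell k}+f$ with $\ell=\lambda+\sqrt{|z|}$. Using $|u(k)|\le\sqrt k\,\|u\|_*$ to estimate the dual norm, we obtain

$$\|e^\gamma\tilde F_\lambda\|\le C\sqrt\ell\qquad(z\in\mathcal S).\tag{18}$$

Next set $u_0=\tilde F_\lambda(\cdot\,;0)$ and $u_{n+1}=-\tilde H_\lambda^{-1}u_n$. In the variable $y=\lambda k$,

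$$\lambda^{-2}\tilde H_\lambda=-\partial_y^2+\frac{i+O(1/\lambda)}y,$$

uniformly in $y$. Apply (17) in this variable, together with the resolvent identity, decreasing $c_0$ at each step to absorb powers of $y$. For $n\le2$, the functions $\lambda^{2n}u_n(y/\lambda)$ then converge in $L^2(e^{c_1\sqrt y}dy)$ for some $c_1>0$. Their limits $v_n$ do not depend on $\psi$. In particular,

$$\|u_n\|=O(\lambda^{-2n-1/2}),\qquad\int k^j|u_n|\,dk=O(\lambda^{-2n-j-1}),$$

and contributions from $k\ge1$ are smaller than every power of $1/\lambda$.

For $u=u_0+zu_1+z^2u_2$ we have $(H_\lambda+z)u=z^3u_2+(q-\tilde q)u$. Lemma 1 gives

$$\|F_\lambda-u_0-zu_1\|\le C\lambda^{-9/2}|z|^3.$$

Let $\theta_0,\varphi_0$ be $\theta,\varphi$ at $z=0$, and put $f_0=\theta_0-W\varphi_0$. Variation of constants gives $F_0=f_0+z\mathcal VF_0$. The Volterra operator $\mathcal V$ has a kernel bounded by $C(k-k')$ on $[0,1]$ and asymptotic to $k-k'$ near zero. Since $|F_0|\le1$,

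$$F_0=f_0+O(|z|k^2)=f_0+z\mathcal Vf_0+O(|z|^2k^4).$$

Combining these estimates with (7) yields

$$X=\int_0^1(f_0+z\mathcal Vf_0)\,u_0\,dk+z\int_0^1f_0u_1\,dk+O(\lambda^{-9/2}|z|^4).$$

This is (16), with

$$\lambda^2A_2\to-\int_0^\infty yv_0\,dy,\qquad\lambda^4A_3\to-\int_0^\infty\left(\tfrac16y^3v_0+yv_1\right)dy.$$

These limits do not depend on $\psi$. For $\psi=0$, Eq. (6) reads $X=(2W-i\lambda)/(\lambda^2+4z)$, so they are $2$ and $-8$. The proof for $\tilde X$ is the same, with (14) and (17) replacing Lemmas 1 and 2.

Finally, on $z=x+i$ Lemma 1 gives $\|F_\lambda-\tilde F_\lambda\|\le\|(q-\tilde q)\tilde F_\lambda\|$, also for $\lambda=0$. Together with (14), (15) and (18), this implies

$$|E_\lambda-\tilde E_\lambda|\le C\min\left(\lambda^{-1/2}x^4,\ \lambda^5e^{-c_2\sqrt x}\right)$$

for some $c_2>0$. The first bound is uniform for $\lambda\ge x^8$, and the second for $\lambda\le x^8$. ∎

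**Filtering in the current.** We now regard functions of $z=x+i$ as functions of $x$ and write $\hat f(s)=\int f(x)e^{-isx}dx$. The *spectrum* of $f$ is the support of $\hat f$. A function that is holomorphic and polynomially bounded on $\operatorname{Im}z\ge1$ has spectrum in $[0,\infty)$. A *filter* is a Schwartz function $\omega$ with $\hat\omega\in C_c^\infty(0,\infty)$.

Let $\mathcal A=L^1((1+x_+)^4dx)$, and let $\mathcal P$ be the class of functions that are $O((1+x_-)^4)$. Then $\mathcal A$ is a convolution algebra and $\mathcal A*\mathcal P\subset\mathcal P$. These convolutions converge absolutely and are associative.

We use Wiener's lemma for Beurling algebras [20]. Let $w$ be $(1+x_+)^4$ or $(1+|x|)^{1/2}$. If $f\in L^1(w\,dx)$ and $\hat f\ne0$ on a compact set, then some $f^\#\in L^1(w\,dx)$ has Fourier transform $1/\hat f$ on that set.

**Lemma 4.** *Let $M=\hat W$ on $(0,\infty)$, and let $\omega$ be a filter.*

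*(a) The function $\omega*W$ is bounded and integrable, and it decays faster than every power as $x\to+\infty$. Also $\omega*(zW)\in\mathcal P$.*

*(b) The functions $\omega*E_\lambda$ are uniformly bounded in $\mathcal P$ and tend to zero pointwise. For fixed $\lambda\ge\lambda_0$, we have $|\omega*X|\le C_\lambda(1+x_-)^{1/2}$.*

*(c) The function $M$ is continuous, and $M(s)\sim\sqrt\pi\,(is)^{-3/2}$ as $s\downarrow0$.*

*(d) The function $M$ does not vanish identically on any interval.*

*Proof.* (a), (b) For every $n$, a filter is the $n$th derivative of a Schwartz function. By Cauchy's estimates, each derivative of a polynomially bounded holomorphic function on $\mathcal S$ gains a factor $1/x$ along $z=x+i$. Filtering thus makes $\tilde W$, $z\tilde W$ and $\tilde E_\lambda$ rapidly decreasing at $+\infty$, uniformly in $\lambda$. Equation (15) and Lemma 3 control the differences from $W$, $zW$ and $E_\lambda$.

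For integrability at $-\infty$, note that $\omega*W=2\omega*\operatorname{Re}W$. By Lemma 2(a), $\operatorname{Re}W$ is a nonnegative nondecreasing function of $x$, so its derivative is integrable at $-\infty$. The remaining assertions follow from (7) and (16).

(c) Split $\operatorname{Re}W-\sqrt{x_+}$ by a smooth cutoff at a large value of $x$. The left part has an integrable derivative. By (14) and (15), the right part is an integrable function plus a smooth function $h$ with $h'=O(1/x)$ and $h''=O(1/x^2)$. All these parts have Fourier transforms that are continuous for $s>0$ and $O(s^{-1}\log(1/s))$ near zero. The transform of $2\sqrt{x_+}$ is $\sqrt\pi\,(is)^{-3/2}$.

(d) Suppose $M=0$ on $(s_1,s_2)$, where $s_1>0$. Choose $\hat\kappa\in C_c^\infty(-1,s_2)$ equal to 1 near $[0,s_1]$. Take it in a Gevrey class, so that $|\kappa(x+iy)|\le Ce^{A|y|-|x|^{2/3}}$ for some $A$. Then $W^\flat=\kappa*W$ and $G(k;\cdot)=\kappa*F_0(k;\cdot)$ are entire of exponential type in $z$, and

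$$|G(k;z)|\le Ce^{A|\operatorname{Im}z|}\qquad\text{for all }k.\tag{19}$$

The function $\hat\kappa$ is locally constant near the spectrum of $W$. Hence $\kappa*p=p$ and $\kappa*(pW)=pW^\flat$ for every polynomial $p$. The Taylor sums of $\theta$ and $\varphi$ are dominated by $Ce^{C\sqrt{|z|}}$, so termwise convolution gives $G=\theta-W^\flat\varphi$. Thus $G$ solves $(H_0+z)G=0$, $G(0)=1$, for every complex $z$.

Take $z=\pm iy$ with $y$ large, and let $w=\sqrt z$. Since $G$ is bounded in $k$,

$$G(k)=e^{-wk}-\int_0^\infty\frac{e^{-w|k-k'|}-e^{-w(k+k')}}{2w}\,q(k')G(k')\,dk'.$$

Let $N=\sup_k|G(k)|e^{-k\operatorname{Re}w/2}$. For $k\ge3A\sqrt y$, the expression under the supremum is at most $C$, by (19). For $k\le3A\sqrt y$, the integral equation and the bounds on $q$ show that it is at most $1+CNy^{-1/2}$. So $N$ stays bounded, and

$$W^\flat(z)=w+\int_0^\infty e^{-wk}qG\,dk=\sqrt z+O(1).$$

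The function $W^\flat$ is therefore $O(|z|^{1/2})$ on both coordinate axes. By Phragmén–Lindelöf in each quadrant and Liouville's theorem, it is constant. This contradicts the last formula. ∎

*Proof of (i)⇒(ii) in Theorem 2.* **Step 1: elimination of the heterogeneities.** Let $\mu_j$ be the reflection of $g_j$, so that $\hat\mu_j(s)=\int e^{is\eta}g_j(d\eta)$.

By Lemma 2(c), each holomorphic function in (8) has the same real part for both populations. Its two versions thus differ by a constant, which filters annihilate. For every filter $\omega$ and every $\lambda$ in the given set we obtain

$$\hat\mu_1M_1=\hat\mu_2M_2\ \text{ on }(0,\infty),\qquad\mu_1*\omega*X_1=\mu_2*\omega*X_2.\tag{20}$$

By Lemma 4(c), we can choose $\delta>0$ such that no $\hat\mu_j$ or $M_j$ vanishes on $(0,\delta)$. Fix a compact interval $\mathcal J\subset(0,\delta)$ and a filter $\omega_0$ with $\hat\omega_0=1$ on $\mathcal J$. Put

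$$\rho=(\omega_0*W_1)*(\omega_0*W_2)^\#.$$

Then $\rho\in\mathcal A$, both $\rho$ and $x\rho$ belong to $\mathcal P$, and $\hat\rho=M_1/M_2=\hat\mu_2/\hat\mu_1$ on $\mathcal J$.

For every filter $\omega$ with spectrum in the interior of $\mathcal J$, and for $\lambda\ge\lambda_0$ in the given set, we claim that

$$\omega*W_1=\rho*(\omega*W_2),\qquad\omega*X_1=\rho*(\omega*X_2).\tag{21}$$

The first identity follows by taking Fourier transforms.

For the second, let $\Delta$ be the difference of its two sides. By Lemma 4(b), $\Delta=O((1+|x|)^{1/2})$. Choose a filter $\omega_1$ with spectrum in $\mathcal J$ and $\omega_1*\omega=\omega$. We have $\mu_1*\rho*\omega_1=\mu_2*\omega_1$, so (20) gives $\mu_1*\Delta=0$. Here (3) and Lemma 4(b) justify Fubini's theorem. Wiener's lemma with weight $(1+|x|)^{1/2}$ now gives

$$\Delta=\omega_1*\Delta=(\mu_1*\omega_0)^\#*\omega_1*\mu_1*\Delta=0.$$

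**Step 2: the high-frequency limit.** Insert (16) into (21) and multiply by $\lambda^4$. The polynomial terms disappear, leaving

$$\lambda^4\big(A_2^{(1)}-A_2^{(2)}\big)\,\omega*W_1+\lambda^4A_3^{(1)}\,\omega*(zW_1)-\lambda^4A_3^{(2)}\,\rho*(\omega*(zW_2))=o(1).$$

The convergence is pointwise, by Lemma 4(b) and dominated convergence.

For $\omega\ne0$ we have $\omega*W_1\not\equiv0$. Hence $\lambda^4(A_2^{(1)}-A_2^{(2)})$ converges along the given set of $\lambda$. Call its limit $-8c$; it does not depend on $\mathcal J$. Using the first identity in (21) to replace $z$ by $x$, we obtain

$$\omega*(xW_1)-\rho*(\omega*(xW_2))=-c\,\omega*W_1.\tag{22}$$

Now multiply the first identity in (21) by $x$, and subtract the same identity for the filter $x\omega$. This shows that the left-hand side of (22) equals $(x\rho)*(\omega*W_2)$. Therefore

$$(x\rho+c\rho)*(\omega*W_2)=0.$$

Convolution with $(\omega_0*W_2)^\#$ gives $(x\rho+c\rho)*\omega=0$. Thus $\hat\rho'=ic\hat\rho$ inside $\mathcal J$. Since $\mathcal J$ was arbitrary and $M_1/M_2\to1$ at zero,

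$$M_1(s)=e^{ics}M_2(s)\qquad(0<s<\delta).\tag{23}$$

Exchanging the labels changes the sign of $c$. We may therefore assume $c=b+i\Gamma$ with $\Gamma\ge0$.

**Step 3: identification of the noise.** Let $\psi_3=\psi_2-ibk+\Gamma|k|$. Then $W_3(z)=W_2(z+c)$ and $M_3=e^{ics}M_2$. By (23), the spectrum of $W_1-W_3$ lies in $\{0\}\cup[\delta,\infty)$.

The part with spectrum $\{0\}$ is a polynomial of growth $O(|x|^{1/2})$, hence a constant. By the Paley–Wiener–Schwartz theorem, the other part is $O(e^{-\delta\operatorname{Im}z/2})$ on the rays $\arg z=\pi/6$ and $\arg z=\pi/3$. The constant is zero by (14) and (15).

We now follow [14]. Fix $k>0$ and truncate both potentials at $K=3k$. By (15), $\tilde W_1-\tilde W_3=O(e^{-3k\operatorname{Re}\sqrt z})$ on the two rays. At the point $k$,

$$\varphi_1\theta_3-\theta_1\varphi_3=\varphi_1\tilde F_{0,3}-\tilde F_{0,1}\varphi_3+(\tilde W_3-\tilde W_1)\varphi_1\varphi_3.$$

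The left-hand side is entire in $z$, of order at most 1/2. By (14), the right-hand side tends to zero on both rays. The rays divide the plane into two sectors of opening less than $2\pi$. Phragmén–Lindelöf and Liouville's theorem show that the function vanishes.

Thus $\theta_1/\varphi_1=\theta_3/\varphi_3$ for all $k>0$ and $\operatorname{Im}z>0$. Differentiating in $k$ gives $\varphi_1^2=\varphi_3^2$. Hence $\varphi_1=\varphi_3$, $q_1=q_3$ and $\psi_1=\psi_3$.

**Step 4: identification of the heterogeneity.** We now have $M_1=e^{ics}M_2$ for all $s>0$. Equation (20) becomes

$$(e^{ics}\hat\mu_1-\hat\mu_2)M_2=0.$$

By Lemma 4(d) and continuity, $\hat\mu_2(s)=e^{ibs-\Gamma s}\hat\mu_1(s)$ for every $s>0$. This means that $g_2=g_1*\mathrm{Cauchy}(b,\Gamma)$. ∎

## 6. Conclusions

Under the moment conditions (3), the question raised in [8] has different answers for stationary states and for dynamics.

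For noise with completely monotone excitatory jumps, including all stable noises, a quenched heterogeneity reproduces the stationary rate and mean voltage exactly. It does not depend on the bias. A globally coupled noisy network and its noiseless counterpart therefore have the same stationary self-consistency equations for every coupling strength. These two observables cannot show that such noise is present.

The linear response does show it. Together with the rate, it determines the noise and the heterogeneity up to the transfer of a shifted Cauchy component. In particular, Gaussian noise can be replaced exactly in stationary rate calculations, but no heterogeneity reproduces both its rate and its susceptibility. The exact replacement found in [5,6] is the only one available for Lévy white noise in model (1).

Two limitations remain. Theorem 1 gives a sufficient condition, and we have not characterized all noises that possess an equivalent heterogeneity. Theorem 2 uses exact data over the whole range of biases and gives no error estimate for reconstruction from finitely many measurements.

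## References

[1] E. Ott, T. M. Antonsen, Chaos 18 (2008) 037113.

[2] E. Montbrió, D. Pazó, A. Roxin, Phys. Rev. X 5 (2015) 021028.

[3] D. S. Goldobin, M. di Volo, A. Torcini, Phys. Rev. Lett. 127 (2021) 038301.

[4] D. S. Goldobin, E. V. Permyakova, L. S. Klimenko, Chaos 34 (2024) 013121.

[5] P. Clusella, E. Montbrió, Phys. Rev. E 109 (2024) 014229.

[6] B. Pietras, R. Cestnik, A. Pikovsky, Phys. Rev. E 107 (2023) 024315.

[7] P. Lloyd, J. Phys. C 2 (1969) 1717.

[8] V. Pyragas, K. Pyragas, Effect of Cauchy noise on a network of quadratic integrate-and-fire neurons with non-Cauchy heterogeneities, arXiv:2305.02193.

[9] B. Pietras, E. Montbrió, Heterogeneous populations of quadratic integrate-and-fire neurons: on the generality of Lorentzian distributions, arXiv:2409.18278.

[10] H. L. Frisch, S. P. Lloyd, Phys. Rev. 120 (1960) 1175.

[11] S. Kotani, Publ. Res. Inst. Math. Sci. 12 (1976) 447.

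[12] A. Grabsch, C. Texier, Y. Tourigny, One-dimensional disordered quantum mechanics and Sinai diffusion with random absorbers, arXiv:1310.6519.

[13] A. Comtet, J. Desbois, C. Texier, Functionals of the Brownian motion, localization and metric graphs, arXiv:cond-mat/0504513.

[14] C. Bennewitz, Commun. Math. Phys. 218 (2001) 131.

[15] B. Simon, Ann. of Math. 150 (1999) 1029.

[16] B. M. Brown, R. A. Peacock, R. Weikard, J. Comput. Appl. Math. 148 (2002) 115.

[17] R. D. Vilela, B. Lindner, Are the input parameters of white-noise-driven integrate-and-fire neurons uniquely determined by rate and CV?, arXiv:0912.2366.

[18] R. L. Schilling, R. Song, Z. Vondraček, Bernstein Functions, 2nd ed., De Gruyter, 2012.

[19] D. Revuz, M. Yor, Continuous Martingales and Brownian Motion, 3rd ed., Springer, 1999.

[20] H. Reiter, J. D. Stegeman, Classical Harmonic Analysis and Locally Compact Groups, 2nd ed., Oxford University Press, 2000.
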